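# Safe Online Learning in the Linear Quadratic Regulator: The Noise Tail Determines the Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe learning controller must keep its position inside a given interval for all $T$ steps with probability $1-\delta$. Schiffer and Janson use a union bound to replace this requirement by a constraint on each expected position, and obtain $\tilde O(\sqrt T)$ regret for the resulting problem. We ask for the regret of the original problem. For scalar systems with a binding constraint and a broad class of symmetric log-concave noise distributions, we determine the minimax expected regret up to a constant factor, against the best of *all* safe controllers. It is $\sum_{t\le T}m_t$, where $m_t>0$ solves
$$t\,m_t^2=\log\frac{\bar F(\kappa-m_t)}{\bar F(\kappa)},$$
$\bar F$ is the tail of the noise, and $\bar F(\kappa)=\delta/2T$. The regret is $\Theta(\log^{3/2}T)$ for Gaussian noise. For bounded noise, every exponent of $T$ in $(0,1/2]$ occurs, and the worst rate is $\Theta(\sqrt{T\log T})$.

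## 1 Introduction

### 1.1 Background and Motivation

A controller that learns while it runs often has to guarantee that its system never leaves a safe region. It does so by backing away from the boundary by a margin that reflects its uncertainty, and this margin adds to its cost. The usual margin after $t$ steps is a confidence radius of order $t^{-1/2}$, which sums to the familiar regret of order $\sqrt T$. This paper determines how large a margin is actually needed.

### 1.2 Setting and Motivation

We study the scalar Linear Quadratic Regulator (LQR) with unknown dynamics, as in Schiffer and Janson (2024). They start from a constraint on the *realized* position over the whole trajectory. They then give each step an equal share of the failure probability and subtract the corresponding noise quantile from the boundary. This yields a hard constraint on the *expected* position, which is the subject of their theory.

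The conversion keeps one quantile of the noise and discards the shape of the tail near it. In the original problem, a small overshoot raises the risk and a small undershoot lowers it, so estimation errors can partly cancel. How well they cancel depends on the discarded shape. We therefore ask: **what is the optimal regret before the conversion, and which feature of the noise determines it?**

### 1.3 Our Contribution

We prove upper and lower bounds that match up to a constant for every noise distribution in our class. Up to logarithms, the regret is $\min(H,\sqrt T)$, where $H$ is the hazard rate of the noise at the quantile used in the conversion.

| | Safety requirement | Baseline | Regret |
|---|---|---|---|
| Li et al. (2021) | robust, bounded noise | linear | $\tilde O(T^{2/3})$ |
| Schiffer and Janson (2024, 2025) | expected position | one-parameter truncated classes | $\tilde O(\sqrt T)$ |
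| Hutchinson et al. (2026) | per-step chance constraint | linear | $\tilde O(\sqrt T)$ |
| Theorems 1 and 2 | realized position, whole trajectory | all safe controllers | $\Theta(\sum_t m_t)$ |

The rows concern different safety requirements. The earlier bounds hold with high probability, whereas ours concern expected cost, since fluctuations of the realized cost would hide any rate below $\sqrt T$.

We also show that the conversion itself costs $\Omega(T/H)-O(\log T)$. For Gaussian noise this is $\Omega(T/\sqrt{\log T})$, even when the dynamics are known.

### 1.4 Related Work

Unconstrained LQR learning has regret $\tilde\Theta(\sqrt T)$ (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020). Logarithmic rates are known under additional structural knowledge (Cassel et al., 2020; Liu, 2026).

Safe LQR learning was studied by Dean et al. (2019) and Li et al. (2021). The closest works are Schiffer and Janson (2024, 2025). We use their model, their randomized warm-up, and their observation that the nonlinearity of safe control provides free exploration. Their first paper leaves open whether $\tilde O(\sqrt T)$ regret is possible against all safe controllers. Theorem 1 answers the realized-position version of that question under our assumptions.

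Hutchinson et al. (2026) treat multidimensional systems with Gaussian noise by scaling back an optimistic linear policy. Their bound has polynomial dependence on the inverse per-step risk. Saligrama (2026) defines regret as we do, against a chance-constrained oracle. He proves linear lower bounds when safety limits the available information, and an $O(\sqrt{T\log T})$ bound when safe experiments can be repeated. Neither work derives a rate that depends on the noise tail.

We also draw on three older ideas. Distributing risk over time, in particular through a Lagrange multiplier, is standard when the dynamics are known (Ono and Williams, 2008; Ono et al., 2015). Plug-in prediction limits at a fixed level need only an $O(1/n)$ correction (Barndorff-Nielsen and Cox, 1996). Averaging two-point lower bounds along a curve goes back to Ziv and Zakai (1969).

## 2 Preliminaries

### 2.1 Problem Dynamics

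The unknown dynamics are $\theta=(a,b)$. Starting from $x_0=0$,
$$x_{t+1}=y_t+w_t,\qquad y_t=ax_t+bu_t,$$
where the $w_t$ are i.i.d. with known density $f$ and tail $\bar F(w)=\int_w^\infty f$. Let $\bar w\le\infty$ be the upper end of the support. A controller $\mathsf C$ may be randomized and may use the whole history. For known $q,r>0$, its cost is
$$J_T(\theta,\mathsf C)=\mathbb E\Big[qx_T^2+\sum_{t<T}(qx_t^2+ru_t^2)\Big].$$

**Assumption 1.** The density $f$ is even, log-concave, continuously differentiable on $\mathbb R$, and subgaussian, with variance 1. For some $\nu>2$ and $w_\star\in(0,\bar w)$, the function $\bar F^{1/\nu}$ is convex on $[w_\star,\infty)$.

The last condition says that $\liminf_{w\uparrow\bar w}(-f'\bar F/f^2)>1/2$. The limit is $1$ for $f\propto e^{-|w/s|^p}$ with $p\ge2$. It is $1-1/\alpha$ for $f\propto(\bar w^2-w^2)_+^{\alpha-1}$, so this family qualifies when $\alpha>2$.

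### 2.2 Constraints

Given a boundary $B$ and a risk $\delta$, a controller is *safe for* $\theta$ if
$$\mathbb P_\theta\big(\max_{t\le T}|x_t|>B\big)\le\delta. \tag{1}$$
Define $\kappa$ by $\bar F(\kappa)=\delta/2T$, and put $D=B-\kappa$. The expected-position constraint of Schiffer and Janson is the following sufficient condition for (1):
$$|y_t|\le D\quad\text{for all }t<T. \tag{2}$$

**Assumption 2.** For a fixed $\gamma\ge1$ we have $T^{-\gamma}\le\delta\le1/T$, and $D\to D_\infty\in(0,\infty)$ as $T\to\infty$.

For bounded noise, any fixed $B>\bar w$ qualifies.

### 2.3 Initial Uncertainty Assumptions

Fix a rectangle $\Theta_0=[\underline a,\bar a]\times[\underline b,\bar b]\subset(0,\infty)^2$.

**Assumption 3.** The learner knows a set $\Theta\subseteq\Theta_0$ containing $\theta$, and a gain $K$ such that $|a-bK|B\le D/2$ throughout $\Theta$. Both may depend on $T$.

This strengthens the initial-controller assumption of Schiffer and Janson by asking for a linear controller with constant slack. It allows a set of constant size for bounded noise, and a strip of width of order $1/\sqrt{\log T}$ for Gaussian noise.

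The optimal stationary controller without constraints gives $y_t=\beta x_t$, where $\beta=\beta(\theta)\in(0,1)$ solves
$$a(\beta+1/\beta)=1+a^2+qb^2/r. \tag{3}$$
Write $[\beta_-,\beta_+]=\beta(\Theta_0)$. We assume that this controller can violate (2).

**Assumption 4.** $\beta_-\bar w/(1-\beta_-)>D_\infty$.

This holds automatically for unbounded noise.

### 2.4 Problem Statement

Let $J_T^*(\theta)$ be the infimum of $J_T(\theta,\cdot)$ over all controllers that are safe for $\theta$. We seek one controller that is safe for every $\theta\in\Theta$ and has small
$$\operatorname{Reg}_T(\theta,\mathsf C)=J_T(\theta,\mathsf C)-J_T^*(\theta).$$

### 2.5 Notation

All statements are for sufficiently large $T$. The constants $c,C>0$ may change between occurrences and depend only on $f,q,r,\gamma,D_\infty,\Theta_0$. The symbol $\asymp$ denotes equality up to such constants. We write $z_t=(x_t,u_t)^\top$ and $\mathcal F_t=\sigma(z_0,\dots,z_t)$.

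## 3 Theoretical Results

### 3.1 The Regret Rate

Define
$$L(h)=\log\frac{\bar F(\kappa-h)}{\bar F(\kappa)},\qquad H=L'(0)=\frac{f(\kappa)}{\bar F(\kappa)}.$$
Since $L$ is concave, there is a unique $m_t>0$ with
$$t\,m_t^2=L(m_t). \tag{4}$$
Our rate is $\mathcal R_T=\sum_{t=1}^Tm_t$.

An overshoot of $h$ multiplies the risk of crossing the boundary by $e^{L(h)}$. An estimation error of size $h$ after $t$ steps has probability roughly $e^{-cth^2}$. Equation (4) balances these two effects.

### 3.2 Theorems

Assumptions 1–4 are in force throughout.

**Theorem 1.** For every $\theta\in\Theta$, Algorithm 1 is safe for $\theta$ and has regret at most $C\mathcal R_T$.

**Theorem 2.** Suppose $\Theta$ contains a disc of radius $1/\log T$. Every controller that is safe for all $\theta\in\Theta$ has regret at least $c\mathcal R_T$ at some point of that disc.

Such a disc is compatible with Assumption 3, because $B\le C\sqrt{\log T}$.

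**Corollary 3.** In the setting of Theorem 2, the minimax regret always lies between $c\log^{3/2}T$ and $C\sqrt{T\log T}$. For $\delta=T^{-\gamma}$, it has the following orders.

| Noise density | Minimax regret |
|---|---|
| Gaussian | $\log^{3/2}T$ |
| $\propto\exp(-\lvert w/s\rvert^p)$, $p\ge2$ | $\log^{2-1/p}T$ |
| $\propto(\bar w^2-w^2)_+^{\alpha-1}$, $\alpha>2+2\gamma$ | $T^{(1+\gamma)/\alpha}\log T$ |
| the same, $\alpha=2+2\gamma$ | $\sqrt T$ |
| the same, $2<\alpha<2+2\gamma$ | $\sqrt{T\log T}$ |

Constraint (2) leaves part of the risk budget unspent. The next result bounds the cost of this from below.

**Proposition 4.** A controller that satisfies (2) with probability at least $1-1/T$ under $\theta$ has regret at least $cT/H-C\log T$ at $\theta$.

## 4 Proof Sketches of Main Results

### 4.1 Proof Sketch of Theorem 1

The complete proof is in Appendix C. Put $P=r(a-\beta)/(b^2\beta)\ge q$ and $G=2ra/(b^2\beta)$. Completing the square with (3) gives, for $y=ax+bu$,
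$$qx^2+ru^2=P+Px^2-P\,\mathbb E(y+w)^2+\tfrac G2(y-\beta x)^2. \tag{5}$$
Given $\mathcal F_t$, the probability that $|x_{t+1}|>B$ is $(\delta/T)\rho(y_t)$, where
$$\rho(y)=\tfrac12e^{L(y-D)}+\tfrac12e^{L(-y-D)}.$$
With known dynamics, the task is therefore to minimize the average of $(y-\beta x)^2$ while $\rho(y)$ averages at most 1. Lemma 3 constructs the optimal stationary rule $y=\pi_\beta(x)$, which we call the *plan*.

**Algorithm 1** (with sufficiently large constants $M$ and $N$).

1. Divide time into epochs of lengths $n_0=n_1=\lceil N\mathcal R_T\rceil$ and $n_s=2n_{s-1}$ for $s\ge2$. Merge an incomplete final epoch into its predecessor, and let $n_s$ denote the resulting lengths.
2. After epoch $s$, let $\hat\theta_s$ be the least-squares estimate from that epoch alone, projected onto $[\underline a/2,2\bar a]\times[\underline b/2,2\bar b]$.
3. In epochs 0 and 1, use $u_t=-Kx_t+D\phi_t/(4\bar b)$, where the $\phi_t$ are independent uniform signs.
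4. In epoch $s\ge2$, let $\hat\beta$ be the point nearest to $\beta(\hat\theta_{s-2})$ in a $1/T$-grid of $[\beta_-,\beta_+]$. Use
$$\tilde y_t=\big(1-Mm_{n_s}(1+\min(x_t^2,B^2))\big)\pi_{\hat\beta}(x_t),\qquad u_t=\frac{\tilde y_t-\hat a_{s-1}x_t}{\hat b_{s-1}}.$$
5. If $|x_t|>B$ ever occurs, switch permanently to $u_t=-Kx_t$.

**Error in the plan.** Every plan spends exactly the risk budget in stationarity, provided its expected positions are attained. A wrong $\hat\beta$ therefore affects only the cost, and does so at second order.

**Error in attaining the plan.** The plan and the control use estimates from different epochs. Given the plan, the control error has size $n^{-1/2}$ but bias only $O(1/n)$, so its first-order effect on the risk nearly cancels. The margin $Mm_n$ absorbs the remainder. When the tail is too steep for this expansion, we use (4) and a tail bound instead.

**Combining the terms.** The warm-up costs $O(\mathcal R_T)$. An epoch of length $n$ costs $O(nm_n)$, and these costs also sum to $O(\mathcal R_T)$.

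### 4.2 Proof Sketch of Theorem 2

The complete proof is in Appendix D. A Lagrangian identity bounds the regret of every safe controller from below by a sum of nonnegative one-step losses. We vary $\theta$ along the ellipse (3), on which the plan stays fixed but the control that attains it changes. At time $n$ we compare two points at distance of order $\max(m_n,n^{-1/2})$. A control that is accurate for one overshoots under the other. By (4), the added risk outweighs the improbability of confusing them.

## 5 Discussion

Bounded noise can make safe learning polynomially harder than Gaussian noise. Near the end of a bounded support the risk rises so quickly that the learner must treat the boundary almost as a hard wall. A Gaussian tail lets it trade overshoots against undershoots, although subgaussianity still forces regret $\Omega(\log^{3/2}T)$.

The probability in (1) includes the randomness of the estimates. Requiring a risk bound conditionally on the data would be a different problem. Our proofs also use a scalar state, symmetry and a known noise law. Removing these restrictions and finding the leading constant remain open.

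## A Properties of the Noise Tail

The tail $\bar F$ is log-concave, so $f/\bar F$ is nondecreasing. The function $\sqrt{\bar F}=(\bar F^{1/\nu})^{\nu/2}$ is convex on $[w_\star,\infty)$. Subgaussianity gives $B^2\le C\log T$. Since $\log(T/\delta)=\int_0^\kappa f/\bar F\le\kappa H$, we have $H\ge c\sqrt{\log T}$.

Put $Y=B-w_\star$. As $\kappa\to\bar w$, we have $Y\ge D+c$.

**Lemma 1.**

(a) $L(h)\le Hh$ for all $h$, and $L(h)\ge\frac12\min(1,Hh)$ for $h\ge0$.

(b) The sequence $m_t$ is nonincreasing, $tm_t$ is nondecreasing, and
$$\tfrac12\min(H/t,t^{-1/2})\le m_t\le\min\big(H/t,\,C\sqrt{\log T/t}\big).$$

(c) $nm_n\le4\mathcal R_T/\log T$ for $n\le T^{3/4}$, and $c\log^{3/2}T\le\mathcal R_T\le C\sqrt{T\log T}$.

(d) $\mathcal R_T\le C\sum_{n\in\mathcal N}nm_n$, where $\mathcal N$ is the set of powers of two in $[T^{3/4},T/2]$.

*Proof.* (a) Concavity gives the upper bound. Convexity of $\sqrt{\bar F}$ gives $e^{L(h)/2}\ge1+Hh/2$ on $[0,1/H]$, and $L$ is nondecreasing.

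(b) Use $tm_t=L(m_t)/m_t$, the monotonicity of $L(h)/h$, part (a), and $L\le\log(2T/\delta)$.

(c) By (b), $\mathcal R_T\ge nm_n\sum_{t=n}^T1/t\ge nm_n(\log T)/4$. Taking $n=\lfloor T^{3/4}\rfloor$ gives the lower bound on $\mathcal R_T$. Summing (b) gives the upper bound.

(d) We have $\mathcal R_T\le\sum_{2^j\le T}2^jm_{2^j}$. These terms are nondecreasing, and each is at most twice the previous one. Apart from the last term, $\mathcal N$ contains the top constant fraction of them. ∎

**Lemma 2.** Let $\psi=\sqrt\rho$.

(a) The function $\rho$ is even and nondecreasing on $[0,\infty)$. Also $\frac12e^{L(|y|-D)}\le\rho(y)\le e^{L(|y|-D)}$ and $\frac12\le\rho(D)\le\frac34$.

(b) $|\rho'|\le H(1+\rho)$ and $|\rho''|\le CH^2(1+\rho)$ on $\mathbb R$.

(c) Both $\psi$ and $\rho$ are convex on $[-Y,Y]$. On $[D-\frac1{4H},Y]$ we have $\psi'\ge cH$, $\rho'\ge cH$ and $\rho''\ge cH^2$.

(d) $|\rho'|\le C(1+\psi)\rho''/H$ on $[-Y,Y]$.

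*Proof.* Part (a) follows from the symmetry and unimodality of $f$, and from $L(-2D)\le-2HD$.

Let $\varphi=e^L/2$, so that $\rho(y)=\varphi(y-D)+\varphi(-y-D)$. We have $\varphi\varphi''\le\varphi'^2$ everywhere. On $(-\infty,Y-D]$, the function $\sqrt\varphi$ is convex, so $\varphi\varphi''\ge\varphi'^2/2$.

(b) For $h\ge0$, we have $\varphi'\le H\varphi$ and $\varphi''\le H^2\varphi$. For $h\le0$, the functions $\varphi'$ and $\varphi'^2/\varphi$ are nondecreasing, so $\varphi'\le H/2$ and $\varphi''\le H^2/2$.

Negative values of $\varphi''$ occur only for $h>\kappa$, where $|\varphi''|\le2\|f'\|_\infty\varphi$. The derivative $f'$ is bounded because $|f'|\le f^2/\bar F$ beyond $w_\star$, and this bound is nonincreasing there.

(c) The function $\psi$ is the Euclidean norm of two nonnegative convex functions, hence convex. By (b), $1+\rho(D-\frac1{4H})\ge\frac32e^{-1/4}$, so $\psi(D-\frac1{4H})>0.4$. By (a), $\psi(D-3/H)\le e^{-3/2}<0.23$. Convexity gives $\psi'\ge cH$ on the stated interval. Now use $\rho'=2\psi\psi'$ and $\rho''\ge2\psi'^2$.

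(d) On $[D,Y]$, the last two relations suffice. On $[0,D]$,
$$\rho''(y)\ge\varphi''(y-D)\ge\tfrac H2\varphi'(y-D)\ge\tfrac H2\rho'(y).\qquad∎$$

**Proof of Corollary 3.** By Theorems 1 and 2, it suffices to evaluate $\mathcal R_T$. The general bounds are Lemma 1(c). If $H\le T^{1/2-\epsilon}$ for a fixed $\epsilon>0$, Lemma 1(b) gives $\mathcal R_T\asymp H\log T$. This proves the first three rows, since $H\asymp\log^{1-1/p}T$ and $H\asymp T^{(1+\gamma)/\alpha}$ in the two families.

In the bounded family, $\bar F(\bar w-h)\asymp h^\alpha$ on the support. Together with Lemma 1(a), this gives $L(h)\asymp\log(1+Hh)$ on $[0,1]$. Hence $m_t\asymp\sqrt{\log(eH^2/t)/t}$ for $C\log T\le t\le H^2$. Summing, with Lemma 1(b) for the remaining $t$, gives the last two rows. ∎

## B The Problem with Known Dynamics

For $\beta\in[\beta_-,\beta_+]$, let $\mathcal P_\beta$ be the set of odd, nondecreasing, $\beta$-Lipschitz maps $\mathbb R\to[-Y,Y]$. For $\pi\in\mathcal P_\beta$, the recursion $x^\circ_{t+1}=\pi(x^\circ_t)+w_t$ has a unique stationary solution, and $|x^\circ_t|\le\sum_{j\ge0}\beta^j|w_{t-1-j}|$. Thus $x^\circ$ is uniformly subgaussian, and its density is at most $f(0)$. Put
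$$\Phi_\beta(\pi)=\tfrac12\mathbb E\big(\pi(x^\circ)-\beta x^\circ\big)^2.$$

Call a function $k$ *regular* if $|k(0)|\le C$ and $|k(x)-k(x')|\le C(1+|x|+|x'|)^C|x-x'|$. Sums, products and compositions of regular functions are regular.

**Lemma 3.** For each $\beta\in[\beta_-,\beta_+]$ there are $\lambda\asymp1/H$ and $\pi=\pi_\beta\in\mathcal P_\beta$ with the following properties.

(a) $\mathbb E\rho(\pi(x^\circ))=1$.

(b) $\psi(\pi(x))\le C(1+|x|)$ and $|\pi(x)|\le D+C(1+|x|)/H$. The functions $\rho\circ\pi$ and $H^{-1}\rho'\circ\pi$ are regular.

(c) For each unit vector $\mathbf e\in\mathbb R^2$ there is an interval $I\subseteq[0,C]$ with $\mathbb P(x^\circ\in I)\ge c$, on which $\pi\ge D$ and $|\mathbf e^\top(x,\pi(x))|\ge c$.

(d) There are functions $A$ and $v$, with $0\le v(x)\le x^2$, such that for all $x$ and all $|y|\le Y$,
$$\tfrac12(y-\beta x)^2=\Phi_\beta(\pi)+\lambda(1-\rho(y))+A(x,y)+v(x)-\mathbb Ev(y+w), \tag{6}$$
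$$A(x,y)\ge\tfrac12(y-\pi(x))^2+\lambda\int_{\pi(x)}^y\big(\rho'(h)-\rho'(\pi(x))\big)\,dh. \tag{7}$$

*Proof.* **Construction for fixed $\lambda\ge0$.** Given $\pi\in\mathcal P_\beta$, define
$$v(x)=\beta\int_0^x(\beta h-\pi(h))\,dh,\qquad Q(x,y)=\tfrac12(y-\beta x)^2+\lambda\rho(y)+\mathbb Ev(y+w).$$
The function $v$ is even and convex. Hence $\mathcal T\pi(x)=\arg\min_{|y|\le Y}Q(x,y)$ is a proximal map evaluated at $\beta x$, and it belongs to $\mathcal P_\beta$.

The minimizer of a 1-strongly convex function moves by at most the sup-norm change in its derivative. So $\mathcal T$ is a $\beta$-contraction in sup norm, and its fixed point $\pi$ is continuous in $\lambda$. Coupling the stationary chains shows that $\mathbb E\rho(\pi(x^\circ))$ is also continuous in $\lambda$.

Let $\ell(x)=\beta x-\pi(x)-\mathbb Ev'(\pi(x)+w)$, an odd function. For $x\ge0$, optimality gives
$$0\le\lambda\rho'(\pi(x))\le\ell(x)\le\beta x,$$
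with equality in the middle unless $\pi(x)=Y$.

**Choice of $\lambda$.** For $\lambda>0$, this inequality and Lemma 2(a,c) give
$$\rho(\pi(x))\le\tfrac34+Cx^2/(\lambda H)^2. \tag{8}$$
The stationary mean of $\rho$ is therefore below 1 when $\lambda H\ge C$.

Conversely, suppose that this mean is at most 1. Write $y_t^\circ=\pi(x_t^\circ)$. Lemma 2(b), Cauchy–Schwarz and $\rho(Y)\ge cT/\delta$ give
$$\mathbb E|\ell(x^\circ)|\le2\lambda H+\mathbb E\big[|x^\circ|;\,|y^\circ|=Y\big]\le2\lambda H+o(1).$$
The residual $\zeta_t=y^\circ_t-\beta x^\circ_t$ satisfies $\ell(x_t^\circ)=-\zeta_t+\beta\mathbb E[\zeta_{t+1}\mid x_t^\circ]$. Hence $(1-\beta)\mathbb E|\zeta_t|\le\mathbb E|\ell(x^\circ)|$. Moreover,
$$y_t^\circ=\sum_{j\ge1}\beta^jw_{t-j}+\sum_{j\ge0}\beta^j\zeta_{t-j},$$
and $\mathbb E(|y^\circ|-D)_+\le C/H$ by Lemma 2(c). It follows that
$$\mathbb E\Big(\Big|\sum_{j\ge1}\beta^jw_{t-j}\Big|-D\Big)_+\le C\lambda H+o(1).$$
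By Assumption 4 and compactness, the left side is at least $c$. Thus $\lambda H\ge c$. In particular, the mean exceeds 1 at $\lambda=0$. The intermediate value theorem now gives $\lambda\asymp1/H$ satisfying (a).

**Part (b).** The two bounds follow from (8) and Lemma 2(c). If $\pi(x)<\pi(x')$, optimality gives
$$0\le\lambda\rho'(\pi(x'))-\lambda\rho'(\pi(x))\le\ell(x')-\ell(x)\le\beta(x'-x).$$
So $H^{-1}\rho'\circ\pi$ is $C$-Lipschitz. Integrating Lemma 2(d) from $\pi(x)$ to $\pi(x')$ shows that $\rho\circ\pi$ is regular.

**Part (c).** By (a), (b) and Cauchy–Schwarz, $1\le\frac34+C\,\mathbb P(|y^\circ|\ge D)^{1/2}$. By symmetry, the interval $\{x\in[0,C]:\pi(x)\ge D\}$ has probability at least $c$. On it, $\pi=D+o(1)$.

For a small constant $\epsilon$, remove the points where $|e_1x+e_2D|<\epsilon$. There are none if $|e_1|$ is below a suitable constant. Otherwise they form an interval of probability at most $C\epsilon$. One of the at most two remaining intervals serves as $I$.

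**Part (d).** Let $A(x,y)=Q(x,y)-Q(x,\pi(x))$. Convexity and optimality give (7). By the envelope theorem, $Q(x,\pi(x))$ has derivative $v'(x)$, so it equals $v(x)$ plus a constant. Averaging over $x^\circ$ identifies the constant as $\Phi_\beta(\pi)+\lambda$, which proves (6). ∎

**Lemma 4.** $\Phi_\beta(\pi_{\beta'})-\Phi_\beta(\pi_\beta)\le C(\beta-\beta')^2$ for $\beta,\beta'\in[\beta_-,\beta_+]$.

*Proof.* Drive the two stationary chains $(x,y)$ and $(x',y')$ with the same noise, and let $d=\|y-y'\|_2=\|x-x'\|_2$. Averaging (6) over the second chain shows that the difference in the lemma equals $\mathbb EA(x',y')$. By (7), this is at least $\frac12\|y'-\pi_\beta(x')\|_2^2\ge\frac12(1-\beta)^2d^2$.

Likewise $\Phi_{\beta'}(\pi_{\beta'})\le\Phi_{\beta'}(\pi_\beta)$. The difference is therefore at most
$$(\Phi_\beta-\Phi_{\beta'})(\pi_{\beta'})-(\Phi_\beta-\Phi_{\beta'})(\pi_\beta)\le C|\beta-\beta'|\,d.$$
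The two bounds give $d\le C|\beta-\beta'|$, and the claim follows. ∎

For the true $\theta$, put $j^*=P+G\Phi_\beta(\pi_\beta)$. Let $\sigma$ be the first $t<T$ with $|x_t|>B$ or $|y_t|>Y$, and let $\sigma=T$ if there is none.

**Lemma 5.** We have $J_T^*\le Tj^*+C$. Every safe controller satisfies $\mathbb P(\sigma<T)\le C/T$ and
$$J_T\ge Tj^*+G\,\mathbb E\sum_{t<\sigma}A(x_t,y_t)-C\log T.$$

*Proof.* If $\sigma<T$, then either the position has already left $[-B,B]$, or it leaves at the next step with probability at least $\bar F(w_\star)$. Hence $\mathbb P(\sigma<T)\le C\delta$ and $\mathbb E\sigma\ge T-C$. The events $\{t<\sigma,\ |x_{t+1}|>B\}$ are disjoint, so $\mathbb E\sum_{t<\sigma}\rho(y_t)\le T$.

Summing (5) and (6) gives
$$J_T\ge\mathbb E\sum_{t<\sigma}\big[j^*+G\lambda(1-\rho(y_t))+GA(x_t,y_t)\big]-C\,\mathbb Ex_\sigma^2. \tag{9}$$
Since $|x_\sigma|\le B+\max_t|w_t|$, we have $\mathbb Ex_\sigma^2\le C\log T$. This proves the lower bound.

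For the upper bound, choose $y_t=0$ for $k\ge1$ steps and then follow $\pi_\beta$. By contraction and regularity, the second phase exceeds its stationary total risk and cost by at most a constant independent of $k$. Since $\rho(0)\le\frac12$, we get $\mathbb E\sum_t\rho(y_t)\le T-k/2+C$. For a large constant $k$, this controller is safe. By (5), its cost is at most $Tj^*+C$. ∎

**Proof of Proposition 4.** Inequality (9) also holds with $\sigma$ replaced by the first violation of (2), capped at $T$. Then $\mathbb E\sigma\ge T-1$, and $\rho(y_t)\le\frac34$ for $t<\sigma$. Hence $J_T\ge Tj^*+cT/H-C\log T$. Now use $J_T^*\le Tj^*+C$. ∎

## C Proof of Theorem 1

We choose a small constant $\epsilon_0$, then $M$, and then $N$. The constants in Lemmas 6–8 do not depend on $M$ or $N$. By Lemma 1(c), we can take $N$ so that $Mm_{n_0}(1+B^2)\le\epsilon_0$.

We first analyze an *auxiliary process*, driven by the same randomness as Algorithm 1. It omits step 5. It also *resets* $\hat\theta_s$ to $\theta$ whenever the Gram matrix is singular or the unprojected estimate has error greater than $\epsilon_0$. For small $\epsilon_0$, the projection is inactive when there is no reset.

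Let $\mathcal G_s$ be the history up to and including the first position of epoch $s$. Within an epoch, write $n=n_s$ and let $\sum$ denote summation over its times. For $s\ge2$, write $\bar m=Mm_n$ and $\pi=\pi_{\hat\beta}$. The plan $\pi$ is $\mathcal G_{s-1}$-measurable, and $n\bar m\ge1$. The expected position is
$$y_t=\tilde y_t+\xi^\top(x_t,\tilde y_t),\qquad \xi=\big(a-b\hat a_{s-1}/\hat b_{s-1},\ b/\hat b_{s-1}-1\big). \tag{10}$$

Thus $d_t=y_t-\pi(x_t)$ is a $C\epsilon_0$-Lipschitz function of $x_t$ that vanishes at zero. For small $\epsilon_0$, the closed loop contracts with factor $\beta_1=(1+\beta_+)/2$ in every epoch, including the warm-up. In particular, $|x_{t+1}|\le\beta_1|x_t|+D+|w_t|$, so the $x_t$ are uniformly subgaussian.

In an epoch $s\ge2$, let $x_t^\circ$ be the stationary chain of $\pi$, started from a fresh stationary draw and driven by the same noise. Then
$$|x_{t+1}-x_{t+1}^\circ|\le\beta_+|x_t-x_t^\circ|+|d_t|. \tag{11}$$

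### C.1 Uncertainty Bounds

**Lemma 6.** In each epoch, a reset has probability at most $Ce^{-cn}$. The error $\Delta=\hat\theta_s-\theta$ satisfies
$$\mathbb Ee^{cn|\Delta|^2}\le C,\qquad \mathbb E\big|\mathbb E[\Delta\mid\mathcal G_s]\big|\le C/n.$$

*Proof.* Let $\Sigma=\sum z_tz_t^\top$ and $S=\sum z_tw_t$. The event $\Omega$ that the epoch starts in $[-\sqrt n,\sqrt n]$ has probability at least $1-Ce^{-cn}$. Condition on $\mathcal G_s$ and assume $\Omega$. Except with probability $e^{-cn}$, we have $\operatorname{tr}\Sigma\le C(n+\sum w_t^2)\le Cn$.

**Excitation.** For a unit vector $\mathbf e$, the variable $Z_{\mathbf e}=\sum|\mathbf e^\top z_t|$ has conditional mean at least $cn$. In the warm-up, this follows from the independent terms $(e_1-Ke_2)w_{t-1}$ and $e_2D\phi_t/(4\bar b)$ in $\mathbf e^\top z_t$.

In later epochs, $z_t$ is the image of $(x_t,y_t)$ under a bounded linear map with bounded inverse. Lemma 3(c) gives the claim for the stationary chain. By (11), passing to the actual chain changes the mean by at most $C(\sqrt n+\epsilon_0n)$, which is harmless for small $\epsilon_0$.

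By contraction, $Z_{\mathbf e}$ is $C$-Lipschitz in each $w_t$ and $\phi_t$. Its Doob martingale therefore has subgaussian increments, and $Z_{\mathbf e}\ge cn$ except with probability $e^{-cn}$. When $\operatorname{tr}\Sigma\le Cn$, the map $\mathbf e\mapsto Z_{\mathbf e}$ is $Cn$-Lipschitz. A finite net and $\mathbf e^\top\Sigma\mathbf e\ge Z_{\mathbf e}^2/n$ give $\lambda_{\min}(\Sigma)\ge cn$, except with probability $Ce^{-cn}$.

**Tail.** For every real $h$, the variable $\exp(hS_i-Ch^2\Sigma_{ii})$ has mean at most 1. So $\mathbb P(|S|>u,\ \operatorname{tr}\Sigma\le Cn)\le4e^{-cu^2/n}$. For $u\le1$, the unprojected error $\Sigma^{-1}S$ is thus undefined or larger than $u$ with probability at most $Ce^{-cnu^2}$. This proves the first two claims.

**Bias.** Let $\bar\Sigma=\mathbb E[\Sigma\mid\mathcal G_s]$, so that $\lambda_{\min}(\bar\Sigma)\ge cn$ on $\Omega$. Resampling $w_j$ changes $\Sigma$ by at most
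$$C|w_j-w_j'|\sum_{t\ge j}\beta_1^{t-j}(|z_t|+|z_t'|),$$
which has bounded second moment. The same holds for $\phi_j$. The Efron–Stein inequality gives $\mathbb E\|\Sigma-\bar\Sigma\|^2\le Cn$.

On $\Omega$ and without a reset, $\Delta=\bar\Sigma^{-1}S+\bar\Sigma^{-1}(\bar\Sigma-\Sigma)\Delta$. Cauchy–Schwarz now gives $\mathbb E|\Delta-\mathbf 1_\Omega\bar\Sigma^{-1}S|\le C/n$. Finally, $\mathbb E[S\mid\mathcal G_s]=0$. ∎

The vector $\xi$ is a smooth function of $\hat\theta_{s-1}$ that vanishes at $\theta$, and consecutive epoch lengths differ by a factor of at most 6. So for $s\ge2$,
$$\mathbb Ee^{cn|\xi|^2}\le C,\qquad \mathbb E\big|\mathbb E[\xi\mid\mathcal G_{s-1}]\big|\le C/n,\qquad \mathbb E(\hat\beta-\beta)^2\le C/n. \tag{12}$$

**Lemma 7.** Let $s\ge2$, and let $k$ be a $\mathcal G_{s-1}$-measurable regular function with stationary mean $\bar k$ under $\pi$. Then

(a) $|\mathbb E\sum k(x_t)\xi|\le C(1+\sqrt n\,\bar m)$;

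(b) $|\mathbb E\sum k(x_t)d_t|\le Cn\bar m$;

(c) $|\mathbb E\sum(k(x_t)-\bar k)|\le Cn\bar m$.

*Proof.* By (10), $|d_t-\xi^\top(x_t,\pi(x_t))|\le C\bar m(1+|x_t|)^3$. Thus $\|d_t\|_4\le C(n^{-1/2}+\bar m)$, and (11) gives $\sum\|x_t-x_t^\circ\|_4\le C(\sqrt n+n\bar m)$.

(a) By Hölder's inequality, replacing $x_t$ by $x_t^\circ$ changes the sum by at most $C(1+\sqrt n\,\bar m)$. The resulting sum is $n\,\mathbb E[\bar k\,\mathbb E[\xi\mid\mathcal G_{s-1}]]$, which is bounded by (12).

(b) Apply (a) to $xk(x)$ and $\pi(x)k(x)$.

(c) Let $\chi(x)=\sum_{j\ge0}(\mathbb Ek(X_j^x)-\bar k)$, where $X^x$ follows $\pi$ from $x$ and the expectation is over its noise only. By contraction, $\chi$ is regular. Put $U(y)=\int\chi(y+w)f(w)\,dw$.

We have $k(x)-\bar k=\chi(x)-U(\pi(x))$ and $\mathbb E[\chi(x_{t+1})\mid\mathcal F_t]=U(y_t)$. Telescoping gives
$$\mathbb E\sum(k(x_t)-\bar k)=O(1)+\mathbb E\sum\big[U(y_t)-U(\pi(x_t))\big].$$
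The derivative $U'(y)=-\int\chi(y+w)f'(w)\,dw$ is regular, because $|f'|$ has all moments by unimodality. Expand $U$ at $\pi(x_t)$. Part (b) bounds the linear terms, and the remainders total at most $Cn(n^{-1/2}+\bar m)^2\le Cn\bar m$. ∎

### C.2 Proof of Safety

**Lemma 8.** For sufficiently large $M$ and every $s\ge2$,
$$\mathbb E\sum\rho(y_t)\mathbf 1\{|x_t|\le B\}\le n.$$

*Proof.* Choose a large constant $C_1\ge1$, and then $M\ge C_1$.

**Case 1: $H\bar m\ge C_1$.** Suppose $|x_t|\le B$. For large $C_1$, Lemma 3(b) gives $|\tilde y_t|\le D-D\bar m(1+x_t^2)/2$. Also
$$|y_t-\tilde y_t|\le2|\xi||x_t|\le\frac{D\bar mx_t^2}4+\frac{4|\xi|^2}{D\bar m}.$$
Hence $|y_t|-D\le-D\bar m/4+4|\xi|^2/(D\bar m)$. If $|\xi|\le D\bar m/6$, then $\rho(y_t)\le e^{-HD\bar m/8}\le\frac12$.

Concavity and (4) give $L(h)\le nm_n^2+nm_nh_+$ for all $h$. So on the event $|\xi|>D\bar m/6$, we have $\rho(y_t)\le\exp(Cn|\xi|^2/M)$. For large $M$, (12) shows that this event contributes at most $Ce^{-cn\bar m^2}$ per step. By Lemma 1(a), $n\bar m^2=M^2L(m_n)\ge M/2$. The contribution is therefore at most $\frac12$.

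**Case 2: $H\bar m<C_1$.** Now $Hm_n\le1$, so Lemma 1(a) and (4) give
$$H\le2n\bar m/M,\qquad H^2/n\le2C_1/M. \tag{13}$$
Put $g_t=y_t-\tilde y_t$. By Lemma 2(b) and $\rho(\tilde y_t)\le\rho(\pi(x_t))$,
$$\rho(y_t)\le\rho(\tilde y_t)+\rho'(\tilde y_t)g_t+CH^2g_t^2\big(1+\rho(\pi(x_t))\big)e^{H|g_t|}.$$
We bound the three terms in reverse order.

We have $H|g_t|\le(H/\sqrt n)(n|\xi|^2+x_t^2)$. For large $M$, (12), (13) and Hölder's inequality bound the mean of the last term by $CH^2/n$.

By Lemma 2(b), replacing the middle term by $\rho'(\pi(x_t))\,\xi^\top(x_t,\pi(x_t))$ changes its mean by at most $CH^2\bar m/\sqrt n$. By Lemmas 3(b) and 7(a), the new terms have total mean at most $CH(1+\sqrt n\,\bar m)$.

For the first term, Lemma 2(c) gives
$$\rho(\tilde y_t)\le\rho(\pi(x_t))-c\min(1,H\bar m)\,\mathbf 1\{|\pi(x_t)|\ge D\}.$$
Lemmas 3(a) and 7(c) give $|\mathbb E\sum\rho(\pi(x_t))-n|\le Cn\bar m=o(n)$. Since $\rho(D)\le\frac34$ and $\mathbb E\rho(\pi(x_t))^2\le C$, Cauchy–Schwarz yields $\sum\mathbb P(|\pi(x_t)|\ge D)\ge cn$.

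Together, these bounds give
$$\mathbb E\sum\rho(y_t)-n\le nH\bar m\Big(-\frac c{C_1}+\frac CH+\frac{CH}{\sqrt n}+\frac{CH}{n\bar m}\Big).$$
By (13) and $H\to\infty$, the right side is negative for large $M$ and $T$. ∎

In the warm-up, $|x_t|\le B$ implies $|y_t|\le3D/4$, and hence $\rho(y_t)\le\frac12$. By Lemma 8, the auxiliary process leaves $[-B,B]$ with probability at most $(\delta/T)(T-n_0)$. Since $n_0\ge c\log^{3/2}T$, the probability of any reset is at most $\delta/T$.

The event $\mathcal E$ of an exit or a reset therefore has probability at most $\delta$. Outside $\mathcal E$, Algorithm 1 coincides with the auxiliary process. Algorithm 1 is thus safe.

### C.3 Proof of the Regret Bound

By (5), the auxiliary process costs at most $PT+\frac G2\sum_{t<T}\mathbb E(y_t-\beta x_t)^2$. The warm-up contributes at most $Cn_0$ to this sum. In a later epoch, write $y_t=\pi(x_t)+d_t$ and expand the square. Lemma 7(b,c), Lemma 4 and (12) give
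$$\tfrac12\mathbb E\sum(y_t-\beta x_t)^2\le n\,\mathbb E\Phi_\beta(\pi_{\hat\beta})+Cn\bar m\le n\Phi_\beta(\pi_\beta)+Cn\bar m.$$
We have $n_sm_{n_s}\le2\sum_{n_s/2<t\le n_s}m_t$, and these ranges are disjoint for $s\ge2$. So the auxiliary process costs at most $Tj^*+C\mathcal R_T$.

Algorithm 1 has $|y_t|\le CB$ before an exit, and $|y_t|\le|x_t|/2$ afterwards. Its realized cost is thus at most $CT(B^2+\max_tw_t^2)$. As $\mathbb P(\mathcal E)\le1/T$, subgaussianity shows that $\mathcal E$ contributes at most $C\log T$ to its expected cost.

Lemma 5 gives $J_T^*\ge Tj^*-C\log T$. The regret is therefore at most $C(\mathcal R_T+\log T)\le C\mathcal R_T$. ∎

## D Proof of Theorem 2

### D.1 Choice of Alternatives

Let $\beta$ be the value at the center of the disc. Equation (3) defines an ellipse of bounded curvature through the center. Let $\theta(\tau)$, $0\le\tau\le1/\log T$, be a unit-speed arc of it starting there. All points of the arc share $\pi$, $\lambda$ and $A$.

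Fix $n\in\mathcal N$ and put $\eta=\epsilon\max(m_n,n^{-1/2})$, where the constant $\epsilon\le1$ is chosen below. Consider $\theta=\theta(\tau)$ and $\theta'=\theta(\tau+\eta)$. A pair $(x,u)$ has expected positions $y$ and $y'$ under these two dynamics, with
$$y'-y=(\theta'-\theta)^\top\big(x,(y-ax)/b\big)=\eta\,(\mathbf e+o(1))^\top(x,y).$$
Here $\mathbf e$ depends only on the center and the direction of the arc, and $|\mathbf e|\asymp1$.

Take $I$ from Lemma 3(c) for $\mathbf e/|\mathbf e|$. Choose the direction of the arc so that $\mathbf e^\top(x,\pi(x))>0$ on $I$. Then, for a constant $c_1\in(0,1)$,
$$x\in I\ \text{ and }\ |y-\pi(x)|\le c_1\eta\quad\Longrightarrow\quad y'\ge\pi(x)+c_1\eta. \tag{14}$$

**Lemma 9.** Let $g(d)=d\min(1,Hd)$. For $x\in I$, $|y|\le Y$ and $d=|y-\pi(x)|$, we have $A(x,y)\ge cg(d)$. If $y\ge\pi(x)$, then $A(x,y)\ge cg(d)e^{L(d)/4}$.

*Proof.* Write $p=\pi(x)\ge D$, and let $0\le h\le d$. If $y<p$, Lemma 2(c) gives $\rho'(p)-\rho'(p-h)\ge cH\min(1,Hh)$. Integrate this in (7).

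If $y\ge p$, then $\psi(p+h)-\psi(p)\ge cHh$ and $\psi(p)\le C$. Hence $\psi(p+h)-\psi(p)\ge c\min(1,Hh)\psi(p+h)$, and
$$\rho'(p+h)-\rho'(p)\ge2\psi'(p)\big(\psi(p+h)-\psi(p)\big)\ge cH\min(1,Hh)e^{L(h)/2}.$$
Integrate over $[d/2,d]$ in (7), using $L(d/2)\ge L(d)/2$. ∎

Fix a controller that is safe throughout $\Theta$. We may assume that its regret is at most $\mathcal R_T$ on the whole arc, since otherwise the theorem holds. Lemma 5 and (7) then give
$$\mathbb E_\theta\sum_{t<\sigma}(y_t-\pi(x_t))^2\le C\mathcal R_T=o(n).$$
Coupling with the stationary chain from time 0, as in (11), gives $\mathbb E_\theta\sum_{t<\sigma}(x_t-x_t^\circ)^2=o(n)$. Consequently,
$$\mathbb E_\theta\sum_{t<\min(\sigma,2n)}|z_t|^2\le Cn,\qquad \sum_{t=n}^{2n-1}\mathbb P_\theta(t<\sigma,\ x_t\in I)\ge c_2n. \tag{15}$$
For the second inequality, note that $x^\circ$ has bounded density. With probability at least $c$, it therefore lies in $I$ at distance at least $c$ from the endpoints. Now apply Chebyshev's inequality and $\mathbb P_\theta(\sigma<T)\le C/T$.

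### D.2 Change of Measure

With bounded noise, the two trajectory laws need not be mutually absolutely continuous. We therefore work with square roots of likelihood ratios.

**Lemma 10.** Let $t<2n$, and let $E\in\mathcal F_t$ satisfy $E\subseteq\{t<\sigma\}$ and $\mathbb P_\theta(E)\ge c_2/4$, where $\sigma$ is defined using $\theta$. Then $\mathbb P_{\theta'}(E)\ge ce^{-C_2n\eta^2}$, with constants independent of $\epsilon$.

*Proof.* On $[w_\star,\bar w)$, Assumption 1 gives $|f'|/f\le f/\bar F\le C\bar F^{-1/\nu}$. Fix $\nu'\in(2,\nu)$. For $j\in\{2,\nu'\}$, it follows that $\mathbb E|f'(w)/f(w)|^j<\infty$. Thus $f^{1/j}$ is absolutely continuous with derivative in $L^j$, and
$$\int|f^{1/j}(w-h)-f^{1/j}(w)|^j\,dw\le C|h|^j.$$

Work under $\theta$. Put $h_i=(\theta'-\theta)^\top z_i\mathbf 1\{i<\sigma\}$ and $X_i=\sqrt{f(w_i-h_i)/f(w_i)}-1$. The last display gives
$$|\mathbb E[X_i\mid\mathcal F_i]|+\mathbb E[X_i^2\mid\mathcal F_i]\le Ch_i^2,\qquad \mathbb P(X_i<-\tfrac12\mid\mathcal F_i)\le C|h_i|^{\nu'}.$$
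Since $|h_i|\le CB\eta\le C(\log T)/\sqrt n$, all $X_i$ with $i<t$ are at least $-\frac12$ with probability $1-o(1)$. By (15) and orthogonality of martingale differences,
$$\mathbb E\Big|\sum_{i<t}(X_i-X_i^2)\Big|\le C(1+n\eta^2).$$

For $X\ge-\frac12$ we have $\log(1+X)\ge X-X^2$. By Markov's inequality, $\Lambda=\prod_{i<t}(1+X_i)^2$ is therefore at least $e^{-C(1+n\eta^2)}$ outside an event of probability $c_2/8$. On $E$, the variable $\Lambda$ is the likelihood ratio, since the controller's kernels cancel. Hence $\mathbb P_{\theta'}(E)\ge\mathbb E_\theta[\Lambda\mathbf 1_E]\ge ce^{-C_2n\eta^2}$. ∎

### D.3 Combining the Time Scales

Define $\mathcal A_n(\theta)=\mathbb E_\theta\sum_{t=n}^{2n-1}A(x_t,y_t)\mathbf 1\{t<\sigma\}$, with $y_t$ and $\sigma$ computed under the dynamics in the argument. We claim that
$$\mathcal A_n(\theta)+\mathcal A_n(\theta')\ge c\,n\,g(c_1\eta). \tag{16}$$

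Using $\theta$, define $E_t=\{t<\sigma,\ x_t\in I,\ |y_t-\pi(x_t)|\le c_1\eta\}$. If $\sum_{t=n}^{2n-1}\mathbb P_\theta(E_t)<c_2n/2$, then (15) and Lemma 9 give (16).

Otherwise, at least $c_2n/4$ of these times have $\mathbb P_\theta(E_t)\ge c_2/4$, and Lemma 10 applies to each of them. Since $n\eta^2\le C\epsilon^2\log T$, its lower bound exceeds $T^{-1/2}$ for small $\epsilon$. By Lemma 5, discarding the paths that stop early under $\theta'$ loses only $C/T$. Now (14) and Lemma 9 give
$$\mathcal A_n(\theta')\ge c\,n\,g(c_1\eta)\exp\big(L(c_1\eta)/4-C_2n\eta^2\big).$$
If $m_n\le n^{-1/2}$, the exponent is at least $-C_2$. Otherwise, concavity and (4) bound it below by $(c_1\epsilon/4-C_2\epsilon^2)L(m_n)$, which is nonnegative for small $\epsilon$. Fixing such an $\epsilon$ proves (16).

Next, $g(c_1\eta)\ge cm_n$. If $m_n\le n^{-1/2}$, this follows from $g(n^{-1/2})=\min(n^{-1/2},H/n)\ge m_n$. Otherwise $Hm_n\ge L(m_n)=nm_n^2>1$, so $g(m_n)=m_n$.

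Integrate (16) over $\tau\in[0,1/\log T-\eta]$. Since $\eta=o(1/\log T)$, the average of $\mathcal A_n$ over the arc is at least $cnm_n$. The time blocks for $n\in\mathcal N$ are disjoint. By Lemma 1(d), some $\theta$ on the arc therefore satisfies
$$\mathbb E_\theta\sum_{t<\sigma}A(x_t,y_t)\ge c\mathcal R_T.$$
By Lemma 5, the regret at this $\theta$ is at least $c\mathcal R_T-C\log T$. Since $\mathcal R_T\ge c\log^{3/2}T$, Theorem 2 follows. ∎
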